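# Under Independence, Interval Probability Problems for a Sum of Two Variables Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial knowledge of a probability distribution often takes the form of a p-box, that is, a lower and an upper bound on its cumulative distribution function. Suppose that $x_1$ and $x_2$ are independent and that we have p-boxes for $x_1$, $x_2$, and $x_1+x_2$. Such problems are normally moved to a finite grid, where independence is known to cause NP-hardness.

We study the problem without the grid. For piecewise linear bounds with rational data (jumps allowed), we prove that consistency is undecidable, and that the possible ranges of the mean of $x_2$ are exactly the effectively closed compact sets. In particular, best-possible bounds can be uncomputable. With piecewise polynomial bounds, undecidability persists when unimodality is assumed in addition to independence. If a tolerance written in binary is allowed, the piecewise linear problem becomes NEXP-complete.

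## 1 Introduction

**Three p-boxes form a basic interval probability problem.** Let two independent quantities contribute to a total $x_1+x_2$. Our knowledge of each contribution, and our knowledge of (or requirements on) the total, are commonly expressed by bounds on the cumulative distribution function (cdf) [5]. We want to know whether these bounds are compatible. If they are, we want the range of a characteristic such as the mean of $x_2$.

**Finite versions of this problem are NP-hard.** Berleant, Kosheleva, Kreinovich, and Nguyen [3] proved that, on a finite grid, linear constraints combined with independence or with unimodality give an NP-hard problem. Their constraints for independence are artificial, and they asked for proofs that use natural ones. Kreinovich [7] proved NP-hardness for p-box backcalculation with additional constraints. Bausch and Cubitt [2] proved that it is NP-hard to decide whether a finite distribution is that of a nontrivial independent sum. For identically distributed summands, they gave a polynomial-time algorithm.

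These results leave room for the view that a sufficiently fine grid, with enough computing time, will always deliver the answer.

**Without the grid, no algorithm exists.** We prove the following results. All input data are finite lists of rational numbers.

- For piecewise linear p-boxes, the joint ranges of finitely many characteristics are exactly the effectively closed compact sets. Hence consistency is undecidable, and the best-possible bound on a mean can be uncomputable (Section 2).
- For piecewise polynomial p-boxes, these negative results survive the addition of unimodality, and even of log-concavity (Section 3).
- It is undecidable whether a single piecewise linear p-box contains the law of a nontrivial independent sum, or of a sum of two independent copies of one variable. With piecewise polynomial bounds on the summands, undecidability also holds for one fixed, exactly known law of the sum, which has unbounded support (Section 4).
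- With a tolerance written in binary, the piecewise linear problem is NEXP-complete. It therefore has no polynomial-time algorithm, whether or not P = NP. The same proof supplies natural constraints for the independence theorem of [3] (Section 5).

*Comments.*

- Computability under interval and probabilistic uncertainty is discussed in [8]. Undecidability is immediate when the inputs are arbitrary computable reals, which is why we insist on rational data. Implication between conditional independence statements is undecidable [9], but there the number of variables is unbounded.
- Several of our tools are borrowed: running infinitely many steps in finite time [1], using two registers that take turns holding a configuration [4], and Post's observation that a deterministic computation can be followed without an orientation [13]. Reading inner products from a convolution is standard. Theorem 2(b) is modeled on the description of entropies in [6]. The new step is Lemma 1, which expresses integration and logical choice through cdf bounds on one independent sum.
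- Every negative result below assumes independence. The p-boxes that we construct have zero width in some places. Section 5 shows what remains when they are widened.

## 2 Independence Makes Every Effectively Closed Set a Range

**Definition 1**

- A *spline* is a right-continuous function on $\mathbb R$ with finitely many polynomial pieces, rational breakpoints, and rational coefficients. It is *piecewise linear* if all pieces have degree at most 1.
- A *p-box* is a pair $\underline F\le\overline F$ of splines that are cdfs. Such cdfs necessarily have bounded support.
- An *instance* consists of three p-boxes $[\underline F_i,\overline F_i]$, $i=1,2,3$.

**Definition 2** Let $x_1,x_2$ be independent, let $x_3=x_1+x_2$, and let $F_i$ be the cdf of $x_i$.

- The pair $(F_1,F_2)$ is a *$\delta$-solution* if $\underline F_i-\delta\le F_i\le\overline F_i+\delta$ for $i=1,2,3$. A *solution* is a 0-solution. An instance that has a solution is *consistent*.
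- A *characteristic* is an expectation $E[\varphi(x_i)]$, where $\varphi$ is a continuous piecewise linear spline.
- The *range* of $d$ characteristics is the subset of $\mathbb R^d$ formed by their values on all solutions.

**Definition 3** A set $K\subset\mathbb R^d$ is *effectively closed* if some program prints open boxes with rational corners whose union is $\mathbb R^d\setminus K$.

**Theorem 1**

*(a) Every range is compact and effectively closed.*

*(b) From a program for an effectively closed set $K\subset[0,1]^d$, one can compute a piecewise linear instance and $d$ characteristics whose range is exactly $K$. For $d=1$, the characteristic can be taken to be $E[x_2]$.*

By rescaling, part (b) covers every effectively closed compact set.

**Theorem 2** *For piecewise linear instances:*

*(a) Consistency is undecidable. More precisely, it is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem.*

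*(b) A number in $[0,1]$ is the maximum of $E[x_2]$ for some consistent instance if and only if it is the limit of a computable nonincreasing sequence of rationals. Some of these numbers are uncomputable.*

*(c) There is a consistent instance in which $E[x_2]$ is uncomputable for every solution.*

*Comment.* Sloped pieces are necessary. Staircase p-boxes impose finitely many constraints on probabilities of intervals. Each variable can then be replaced by one with a bounded number of atoms [11], and consistency is decidable by Tarski's algorithm [14].

**Proof of Theorem 1(a).** Let the p-boxes be supported in $[-R,R]$. An *$N$-point pair* is a pair of laws, each of which is an average of $N$ point masses in $[-R,R]$.

If $(F_1,F_2)$ is a solution, then the cdfs $\lfloor NF_i\rfloor/N$ form an $N$-point pair. This rounding changes $F_1,F_2$ by at most $1/N$, and hence $F_3$ by at most $2/N$. It changes each characteristic by at most $\Lambda/N$, for a computable $\Lambda$.

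Let $K_N$ be the set of points within $\Lambda/N$, in each coordinate, of the characteristics of some $N$-point $(2/N)$-solution. This set is bounded and semialgebraic, and it contains the range.

Conversely, let $p$ lie in the closure of every $K_N$. A subsequence of the corresponding pairs converges weakly, and so do the laws of their sums. The limit satisfies the bounds at continuity points, hence everywhere by right-continuity. Its characteristics equal $p$.

Thus the range is the intersection of the closures of the $K_N$. Tarski's algorithm lists the rational open boxes that miss some $K_N$. ∎

We prove part (b) through an intermediate problem. It has a smoothness parameter $r\in\{1,3\}$. This section needs only $r=1$; the value $r=3$ is used in Section 3.

Let $\sigma(t)=0$ for $t\le0$ and $\sigma(t)=1$ for $t\ge1$. On $[0,1]$, let $\sigma(t)=t$ if $r=1$, and $\sigma(t)=10t^3-15t^4+6t^5$ if $r=3$. Put
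$$\omega(t)=\sigma(2t),\qquad \theta(t)=\sigma(2t)\,\sigma(2-2t).$$
Call a function on $\mathbb R$ *regular with bound $C$* if it vanishes for $t\le0$ and its derivative of order $r-1$ is $C$-Lipschitz.

**Definition 4** A *switching system* has unknown functions $f_1,\dots,f_n$ on $[0,1)$, taken to be zero for $t<0$, and unknown *selectors* $v_1,\dots,v_M$ on $[0,1]$, where $M\le n$. Its conditions are:

- **(S1)** Finitely many equations on $[0,1)$. Each left side is a rational linear combination of terms $\int_0^tf_i$ and $f_i(t-\beta)$, with rational $\beta\in[0,1)$. Each right side is a given regular spline, piecewise linear if $r=1$.
- **(S2)** Some of the $f_i$, including $f_1,\dots,f_M$, are nonnegative. Some of the $f_i$ vanish on $[1/2,1)$.
- **(S3)** $v_j\ge0$ and $\sum_jv_j=\theta$.
- **(S4)** $\sum_{j=1}^M\int_0^1f_jv_j=0$.

Among the unknowns required to vanish on $[1/2,1)$, $d$ are *marked*. Their integrals over $[0,1)$ form the *output*.

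A solution is *regular with bound $C$* if the $f_i$ have extensions that are regular with bound $C$, and the $v_j$ extended by zero are regular with bound $C$. An *$\eta$-solution* consists of bounded measurable functions that satisfy (S2) and $v_j\ge0$ exactly, and the other conditions with error at most $\eta$.

By giving a name to a linear expression, we can also require it to be nonnegative or to vanish on $[1/2,1)$. Conditions (S3) and (S4) express a choice: at each time, one of $f_1,\dots,f_M$ must vanish.

**Lemma 1** *From a switching system and a rational $C$, one can compute in polynomial time an instance, piecewise linear if $r=1$, and $d$ characteristics with the following properties.*

*(i) Every solution of the system that is regular with bound $C$ gives a solution of the instance whose characteristics equal the output. If $r=3$, then $x_1$ and $x_2$ have continuous densities that are strictly concave on their supports.*

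*(ii) Every solution of the instance gives a continuous solution of the system whose output equals the characteristics.*

*(iii) If $r=1$, then from a rational $\eta\in(0,1)$ one can compute in polynomial time a $\delta>0$ such that every $\delta$-solution of the instance gives an $\eta$-solution of the system.*

*For $d=1$, the characteristic can be taken to be $E[x_2]$.*

**Proof of Lemma 1.** We write the unknown functions into $F_1$ and $F_2$ as small perturbations, and read the conditions from $F_3$.

*Step 1: equations become convolutions.* For right-continuous functions of locally bounded variation that vanish near $-\infty$, write
$$(u\star v)(t)=\int u(t-s)\,dv(s).$$
This operation is commutative and associative, and $F_3=F_1\star F_2$. If $u,v$ vanish for $t<0$, then $u\star v$ on $[0,1]$ depends only on $u,v$ on $[0,1]$.

Let $\kappa$ vanish for $t<0$. For $t\ge0$, let $\kappa(t)=1$ if $r=1$, and $\kappa(t)=t^3$ if $r=3$. Put $\hat\kappa(t)=\int_0^t\kappa$. Convolution with either function is the identity or a multiple of an iterated integral. Hence, if $u$ vanishes for $t<0$ and $u\star\kappa$ or $u\star\hat\kappa$ vanishes on $[0,1]$, then $u=0$ on $[0,1)$.

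Add unknowns $\bar f_i$ with the equations $f_i+\bar f_i=0$. Use them to make the coefficients of all non-integral terms in (S1) nonnegative. Also add unknowns $S_1,\dots,S_M$ with the equations $S_j-\int_0^tf_j=0$.

Now convolve each equation with $\kappa$. It takes the form
$$\sum_iU_i\star k_i=0\quad\text{on }[0,1]. \tag{1}$$
Here the $U_i$ are the unknowns and the negated right side. Each *kernel* $k_i$ is a known combination of $\hat\kappa$ and of shifts $\kappa(t-\beta)$, and the shifts have nonnegative coefficients. Thus kernels can jump only upward.

*Step 2: packing.* We turn each function into a *block* supported in $[0,2]$. Known functions keep their values on $[0,1]$. On $[1,2]$, they are brought to zero linearly if $r=1$, and by the factor $\sigma(2-t)$ if $r=3$.

List the blocks $U_0,\dots,U_{N-1}$ in the following order:

1. $S_1,\dots,S_M$, and then the zero function;
2. $M+1$ copies of $\hat\kappa$;
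3. all $f_i$ and $\bar f_i$, and all negated right sides;
4. one *spare* unknown block, which is subject to no condition.

Next, form groups $(V_{e,0},\dots,V_{e,N-1})$ for $0\le e<E$. Entries not mentioned are zero.

- Group 0 begins with $\tilde v_1,\dots,\tilde v_M,-\theta$, where $\tilde v_j(t)=v_j(1-t)$.
- Each equation (1) has a group, which consists of its kernels.
- Each marked unknown $f$ has a group. It has $\hat\kappa$ at the position of $f$, and a new unknown $w$ at the position of one copy of $\hat\kappa$.

The unknown blocks $\tilde v_j$ and $w$ are supported in $[0,1]$. Put $L=10NE$ and
$$U(t)=\sum_iU_i(t-5i),\qquad V(t)=\sum_{e,i}V_{e,i}\bigl(t-5(2Ne+N-i)\bigr).$$
Both functions are supported in $[0,L]$. A convolution of two blocks is supported in $[0,4]$. Therefore, for $0\le k<N$ and $t\in[0,1]$,
$$(U\star V)\bigl(5(2Ne+N+k)+t\bigr)=\sum_i(U_{i+k}\star V_{e,i})(t). \tag{2}$$

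We will require (2) to vanish in the following cases, which we call *tests*.

- For $e>0$, $k=0$, and all $t\in[0,1]$. This gives the equations (1), and $\hat\kappa\star(w+f)=0$ for each marked $f$.
- For $e=0$, $k=M+1$, and all $t\in[0,1]$. This gives $\hat\kappa\star(\sum_j\tilde v_j-\theta)=0$, which is the equation in (S3), since $\theta(1-t)=\theta(t)$.
- For $e=0$, $k=0$, and $t=1$ only. This gives $\sum_j\int_0^1v_j\,dS_j=0$, which is (S4).

*Step 3: the background.* Let $G_1$ and $G_2$ be cdfs with densities $g_1$ on $[-6L,6L]$ and $g_2$ on $[-3L,3L]$. These densities are constant if $r=1$. If $r=3$, they are parabolas that vanish at the endpoints. Put $G_3=G_1\star G_2$.

If $F_1=G_1+\varepsilon U$ and $F_2=G_2+\varepsilon V$, then
$$F_3=G_3+\varepsilon P+\varepsilon^2\,U\star V, \tag{3}$$
where
$$P(t)=\int U(s)g_2(t-s)\,ds+\int V(s)g_1(t-s)\,ds.$$
On $J=[-1,2L]$, the function $P$ is a polynomial of degree at most $r-1$. If $r=1$, then $G_3$ is linear on $J$. For both values of $r$, all three background densities are at least $2\gamma$ on $J$, where $\gamma=1/(60L)$.

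*Step 4: the p-boxes.* Let $U^\circ,V^\circ$ be the parts of $U,V$ formed by the known blocks, and put
$$F_1^\circ=G_1+\varepsilon U^\circ,\qquad F_2^\circ=G_2+\varepsilon V^\circ,\qquad F_3^\circ=G_3.$$
We define closed sets $Z_i\subset Z_i^+$, on which we want $F_i=F_i^\circ$ and $F_i\ge F_i^\circ$, respectively.

- $Z_1$ consists of everything outside the open length-2 intervals assigned to unknown blocks of $U$, together with the copies of $[1/2,1]$ on which (S2) requires vanishing. The set $Z_1^+$ adds the copies of $[0,1]$ on which (S2) requires nonnegativity.
- $Z_2$ consists of everything outside the open unit intervals assigned to unknown blocks of $V$. The set $Z_2^+$ adds the intervals of the $\tilde v_j$.
- $Z_3=Z_3^+$ consists of $[-1,0]$, the point $2L$, and the arguments of $U\star V$ used in the tests.

The p-boxes are
$$F_i^\circ(t)-\gamma\operatorname{dist}(t,Z_i^+)\ \le\ F_i(t)\ \le\ F_i^\circ(t)+\gamma\operatorname{dist}(t,Z_i). \tag{4}$$
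For $i=3$, we use (4) only on $[-1,2L)$. On $[-9L,-1)$ the bounds are $0$ and $G_3(-1)$, and on $[2L,9L)$ they are $G_3(2L)$ and $1$. Both bounds are 0 to the left of these intervals and 1 to the right.

We take $\varepsilon>0$ so small that the slopes of $\varepsilon U^\circ$ and $\varepsilon V^\circ$ are at most $\gamma$ in absolute value. All jumps are upward, so all six bounds are cdfs. Further requirements on $\varepsilon$ appear in the proof of (i).

*Proof of (i).* Given a regular solution, multiply the extended $f_i,\bar f_i,S_j$ by $\sigma(2-t)$. For each marked $f$, put $w=-f$ on $[0,1]$. All tests then vanish.

Choose the spare block as $\theta q$, where $q$ is a polynomial of degree at most $r-1$, so that $P=0$ on $J$. This is possible because the linear map from $q$ to its contribution to $P$ is injective, hence bijective. Indeed, $g_2$ has degree exactly $r-1$. So if the contribution vanishes, then the moments of $\theta q$ up to order $r-1$ vanish, and $\int\theta q^2=0$.

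From the system and $C$, we can compute bounds on the Lipschitz constants of $U$, $U-U^\circ$, and $V-V^\circ$, and on the total variation $\operatorname{TV}(V)$. If $r=3$, we can also bound $|U'''|$ and $|V'''|$. These bounds have polynomial bit length and do not depend on $\varepsilon$. Choose a rational $\varepsilon$ for which
$$\varepsilon\operatorname{Lip}(U-U^\circ),\qquad \varepsilon\operatorname{Lip}(V-V^\circ),\qquad \varepsilon^2\operatorname{Lip}(U)\operatorname{TV}(V)$$
are all at most $\gamma$. If $r=3$, also require $\varepsilon|U'''|<|g_1''|$ and $\varepsilon|V'''|<|g_2''|$ on $[0,L]$.

Then $F_1,F_2$ are cdfs, and their densities are strictly concave if $r=3$. Each difference $F_i-F_i^\circ$ is $\gamma$-Lipschitz (on $J$, when $i=3$), vanishes on $Z_i$, and is nonnegative on $Z_i^+$. This gives (4). The remaining bounds on $F_3$ follow from monotonicity and from $|x_3|\le9L$.

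*Proof of (ii).* The first two p-boxes force $F_1=G_1+\varepsilon U$ and $F_2=G_2+\varepsilon V$, with blocks as in Step 2. The unknown blocks are right-continuous, have bounded variation, and jump only upward. They satisfy (S2) and $\tilde v_j\ge0$.

On $[-1,0]$, we have $U\star V=0$ and $F_3=G_3$. By (3), the polynomial $P$ vanishes there, hence on all of $J$. Applying (3) on $Z_3$, we see that all tests vanish. So the system is satisfied, and $w=-f$ on $[0,1)$ for each marked $f$.

The sums $f_i+\bar f_i$ and $\sum_j\tilde v_j$ are continuous, and their terms can jump only upward. Hence every term is continuous.

*The characteristics.* Let the block $w$ of a marked $f$ occupy $[a,a+1]$. In every solution,
$$E\bigl[\min(1,\max(0,a+1-x_2))\bigr]=\int_a^{a+1}F_2=\int_a^{a+1}G_2-\varepsilon\int_0^1f.$$
A rational affine change of this characteristic therefore equals $\int_0^1f$.

If $d=1$, then $E[x_2]=-\varepsilon\int V=c+\varepsilon\int_0^1f$ for a known rational $c$, because $\sum_j\tilde v_j=\theta$. Replacing $x_1$ by $x_1/\varepsilon$ and $x_2$ by $(x_2-c)/\varepsilon$ makes the mean equal to the output.

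*Proof of (iii).* Given a $\delta$-solution, replace $F_i$ by $\min(\max(F_i,\underline F_i),\overline F_i)$ for $i=1,2$. The first two p-boxes now hold exactly, and the third holds within $3\delta$. Since $P$ is constant on $J$, formula (3) on $[-1,0]$ gives $|\varepsilon P|\le3\delta$. So every test is at most $\eta_0=6\delta/\varepsilon^2$ in absolute value.

For $r=1$, convolution with $\kappa$ is the identity, so the equations of Step 1 hold within $\eta_0$. Eliminating the $\bar f_i$ multiplies this error by at most one plus the sum of the absolute coefficients. Replacing $S_j$ by $\int_0^tf_j$ changes the last test by at most $\eta_0\operatorname{TV}(V)\le2\eta_0/\varepsilon$.

It remains to bound $D=\sum_j\tilde v_j-\theta$. Its integral over any interval is at most $2\eta_0$ in absolute value. Since $F_2$ is nondecreasing, so is $D(t)+\Lambda t$, where $\Lambda=M/\varepsilon+2$. Suppose $|D(t)|=a$. Integrate over an interval of length $a/\Lambda$, to the right of $t$ if $D(t)>0$ and to the left otherwise. This gives $a^2/(2\Lambda)\le2\eta_0$.

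Thus it suffices to take $\delta$ equal to $\eta^2$ divided by a suitable polynomial in $1/\varepsilon$, $M$, and the absolute coefficients. ∎

**Proof of Theorem 1(b).** We construct a switching system and a bound $C$ with two properties: every $p\in K$ is the output of a regular solution with bound $C$, and every continuous solution has its output in $K$. Lemma 1 then gives the theorem. The construction works for both values of $r$.

*A machine that tests $p$.* Convert the program for $K$ into a counter machine [10] that never stops. Give it read-only real registers $p_1,\dots,p_d$ and $2d$ further real registers.

Whenever a box $\prod_i(a_i/q,b_i/q)$ is printed, with integers $a_i,b_i$ and $q>0$, the machine loads the numbers $qp_i-a_i$ and $b_i-qp_i$ into the further registers. It does so with the instructions "set to 0", "add $\pm1$", and "add $\pm p_i$". It then continues only if one of these registers is $\le0$, that is, only if $p$ is outside the box. The run is therefore infinite exactly when $p\in K$.

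A configuration is a real vector $y$ that lists $p$, the instruction number, the counters, and the other registers. Write each counter test as "$=0$" versus "$\ge1$". One step is then a partial map $T$ whose graph is a finite union of closed rational polyhedra
$$\{(y,y^+):\ D_my+D_m^+y^+\le b_m\}.$$
Let $y_k$ be the configuration after $k$ steps. For $p\in K$, we have $\|y_k\|_\infty\le C_0+k$ with a computable $C_0$.

Put $Q=2^{24}$ and $z_k=Q^{-k}(1,y_k)$. For $z=(\lambda,y)$ and $z^+=(\lambda^+,y^+)$, define the cones
$$R_m=\{(z,z^+):\ \lambda=Q\lambda^+\ge0,\quad D_my+QD_m^+y^+\le\lambda b_m\}.$$
Call $z^+$ a *successor* of $z$ if $(z,z^+)$ lies in some $R_m$. For $\lambda>0$, this means $\lambda^+=\lambda/Q$ and $y^+/\lambda^+=T(y/\lambda)$. So such a $z$ has at most one successor.

*The system.* The main unknowns are vector functions $A,B,A',B'$, of the same dimension as $z$, and a scalar function $h$. We require
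$$A(t)=\int_0^tA',\qquad B(t)=\int_0^tB'.$$
On $[1/2,1)$, where $\omega=1$, we require that $A'=0$, that $A=B$, and that $A$ agree with $\omega z_0$ in all coordinates other than those of $p$. We mark the $p$-coordinates of $A'$. Thus $A=B=z_0$ on $[1/2,1)$, where $z_0$ starts the run for the output $p$.

Consider the following *modes*:

- *hold $A$:* $A'=0$ and $h=0$;
- *hold $B$:* $B'=0$ and $h=\omega$;
- for each $m$, two *compare* modes: $A'=B'=0$ with $(A,B)\in R_m$, and $A'=B'=0$ with $(B,A)\in R_m$.

Number the modes $1,\dots,M$. Each is a finite list of inequalities $\ell\le0$, where $\ell$ is a linear form in $A,B,A',B',h,\omega$. For mode $j$, introduce an unknown $f_j\ge0$, and require $f_j\ge\ell$ for every $\ell$ in its list. Finally, impose (S3) and (S4).

*"Only if" part.* Take a continuous solution with output $p$. By (S3), the open sets $O_j=\{t\in(0,1):v_j(t)>0\}$ cover $(0,1)$. By (S4), $f_j=0$ on $O_j$. Hence mode $j$ holds throughout $O_j$.

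Consider the equivalence relation generated by succession. Label $t\in O_j$ with the class of $A(t)$ if mode $j$ holds $A$ or compares, and with the class of $B(t)$ if mode $j$ holds $B$ or compares.

This label is well defined. The two hold modes cannot apply at the same time, since $\omega>0$, and in a compare mode the two classes coincide. The label is locally constant, since the relevant derivative vanishes on $O_j$. It is therefore constant on $(0,1)$. So, for every $t$, one of $A(t),B(t)$ is equivalent to $z_0$.

Suppose that the run stops at $z_k$. Let $\Omega$ consist of $z_k$ and all points from which a chain of successors leads to $z_k$. This set contains $z_0$ and is closed under predecessors. It is also closed under successors, because they are unique and $z_k$ has none. Hence $\Omega$ contains the class of $z_0$.

Every point of $\Omega$ has first coordinate at least $Q^{-k}$. But $A(t)$ and $B(t)$ both tend to 0 as $t\to0$, a contradiction. So the run is infinite, and $p\in K$.

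*"If" part.* Let $p\in K$, and use the time scale $\tau=\log_2(1/t)$. Every transition below follows one fixed explicit smooth monotone step function. Start with $A=B=z_0$ and $h=0$. For even $k$:

- during $\tau\in[4k+1,4k+2]$, move $B$ to $z_{k+1}$, while $A$ stays at $z_k$;
- during $\tau\in[4k+3,4k+4]$, move $h/\omega$ from 0 to 1.

For odd $k$, exchange the roles of $A$ and $B$, and move $h/\omega$ from 1 to 0. At all other times, $A$, $B$, and $h/\omega$ stay constant.

Put $I_n=[2n,2n+3]$. A hold mode is valid for $\tau\in I_{2k}$, and a compare mode is valid for $\tau\in I_{2k+1}$. Let $j(n)$ be this mode on $I_n$. Only consecutive intervals overlap, and $j(n)\ne j(n+1)$.

For $\tau\ge0$, define functions $\psi_n,\chi_n$ with values in $[0,1]$. Both vanish outside $I_n$ and equal 1 on the part of $I_n$ that overlaps no neighbor. Divide each overlap $[2n,2n+1]$ into thirds:

1. In the first third, $\chi_n$ rises.
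2. In the second, $\psi_n$ rises and $\psi_{n-1}=1-\psi_n$ falls.
3. In the last, $\chi_{n-1}$ falls.

Then $\sum_n\psi_n=1$, and $\chi_n=1$ wherever $\psi_n>0$. Put
$$v_j=\theta\sum_{j(n)=j}\psi_n(\tau),\qquad f_j=C_1\,\omega\Bigl(1-\sum_{j(n)=j}\chi_n(\tau)\Bigr).$$
Conditions (S3) and (S4) hold.

For $\tau\in[4k,4k+4]$, the vectors $A,B$ have size $O((k+1)Q^{-k})=O(t^5)$. Each differentiation in $t$ costs a factor $O(1/t)$. So their derivatives of order $q\le4$ are $O(t^{5-q})$. Since $\omega(t)\ge t^3$ on $[0,1]$, we can choose $C_1$ with $|\ell|\le C_1\omega$ for all forms $\ell$.

Let $\ell$ belong to mode $j$. If $\tau\in I_n$ with $j(n)=j$, then $\ell\le0\le f_j$. Otherwise, $f_j=C_1\omega\ge\ell$. So all conditions of the system hold.

Finally, the derivatives of $h,f_j,v_j$ of order $q\le r$ are $O(t^{r-q})$. All unknowns other than the selectors are constant on $[1/2,1)$, and we extend them by these constants. The solution is therefore regular. All implied constants can be computed from the machine and do not depend on $p\in K$, so we obtain a computable bound $C$. ∎

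**Proof of Theorem 2.**

(a) Given a Turing machine, let $K=\{0\}$ if it never halts, and $K=\emptyset$ otherwise. A program for $K$ prints boxes covering $\mathbb R\setminus\{0\}$, simulates the machine in parallel, and prints $(-1,1)$ if it halts. The instance from Theorem 1(b) is consistent exactly when the machine never halts.

Conversely, by the proof of Theorem 1(a), an instance is consistent exactly when it has an $N$-point $(2/N)$-solution for every $N$. For each $N$, this is decidable.

(b) If $\alpha$ is such a limit, then $[0,\alpha]$ is effectively closed, and Theorem 1(b) applies. Conversely, let $\alpha$ be the maximum of a range. A rational $q\le2$ exceeds $\alpha$ exactly when finitely many printed boxes cover $[q,2]$. So these rationals can be listed, and their running minima converge to $\alpha$. An uncomputable example is $1-\sum4^{-n}$, where the sum is over the indices $n\ge1$ of halting machines.

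(c) There is a nonempty effectively closed subset of $[0,1]$ that contains no computable number [15]. Apply Theorem 1(b) to it. ∎

## 3 Adding Unimodality Does Not Restore Decidability

One might hope that these effects require irregular distributions, which a shape assumption would exclude. We now show that even concave densities suffice.

**Definition 5** A *shape assumption* is any condition on the law of $(x_1,x_2)$ that holds whenever the two variables are independent and have continuous densities that are strictly concave on bounded intervals and zero outside them.

Such a joint density is strictly log-concave on an open rectangle. It has one mode, convex upper level sets, and unimodal sections. So log-concavity is a shape assumption. So are the continuous versions of all the notions in [3]: unimodality, strict unimodality, conditional unimodality, and quasiconcavity.

**Theorem 3** *Add any shape assumption to independence, and allow piecewise polynomial p-boxes. Then Theorem 1(b) still holds. In particular, consistency is undecidable, and the maximum of $E[x_2]$ can be uncomputable.*

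**Proof.** Use $r=3$ in the proof of Theorem 1(b). Every solution has its characteristics in $K$. By Lemma 1(i), every point of $K$ is attained by a solution that satisfies the shape assumption. The two consequences follow as in Theorem 2. ∎

## 4 One P-Box, or an Exactly Known Sum, Already Gives Undecidability

We can drop the p-boxes for the summands. Alternatively, we can keep bounds on the summands and fix the law of the sum once and for all.

**Theorem 4** *Given one piecewise linear p-box, each of the following is undecidable:*

*(a) whether it contains the law of a sum of two independent non-constant variables;*

*(b) whether it contains the law of a sum of two independent, identically distributed variables.*

**Theorem 5** *Let $\rho$ be the law with mass $1/37$ at 0 and density $\min(1,e^{45-t})/37$ for $t\ge10$. Given a piecewise polynomial p-box for $x$, and spline bounds on the cdf of $y$ on $[39,45]$, it is undecidable whether some independent $x,y$ satisfy these bounds and have $x+y\sim\rho$.*

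*Comment.* Without independence, both questions in Theorem 4 always have the answer "yes".

Both proofs start from the instances used for undecidability above. After shifting and scaling, their p-boxes are supported in $[0,1]$, $[0,1/2]$, and $[0,3/2]$.

We will use mixtures of p-boxes placed on disjoint closed intervals. A law lies in such a mixture exactly when it gives each interval the prescribed weight and each conditional law lies in its own p-box.

**Proof of Theorem 4.**

(a) Give weight $1/4$ to each of
$$\{0\},\qquad[3,4],\qquad[20,21],\qquad[23,25].$$
On the last three sets, use the three given p-boxes, shifted by 3, 20, and 23.

*"If" part.* Given a solution, let $x$ be 0 or $3+x_1$, and let $y$ be 0 or $20+x_2$, by independent fair choices. The law of $x+y$ lies in the mixture.

*"Only if" part.* Let $x,y$ be independent and non-constant, with the law of $x+y$ in the mixture. Both are bounded. After opposite shifts, both supports have minimum 0, so both lie in the union of the four sets.

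Two nonzero points of this union can have their sum in the union only if one is in $[3,4]$ and the other is in $[20,21]$. After renaming, $x\in\{0\}\cup[3,4]$ and $y\in\{0\}\cup[20,21]$.

The conditional laws of $x+y$ on the three intervals are therefore the law of $x$ given $x\ne0$, the law of $y$ given $y\ne0$, and their convolution. Shifted back, these solve the original instance.

(b) Give weights $\frac19,\frac29,\frac19,\frac29,\frac29,\frac19$ to
$$\{0\},\quad[3,4],\quad[6,8],\quad[20,21],\quad[23,25],\quad[40,42].$$
Use the same three shifted p-boxes, and leave the conditional laws on $[6,8]$ and $[40,42]$ unrestricted.

Given a solution, let the common law be the equal mixture of the laws of 0, $3+x_1$, and $20+x_2$.

Conversely, the support of a suitable common law has minimum 0. For every point $s$ of this support, both $s$ and $2s$ lie in the union of the six sets. So the support lies in $\{0\}\cup[3,4]\cup[20,21]$, and we conclude as in (a). ∎

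**Proof of Theorem 5.** Take an instance built with $r=3$. If it is consistent, it has a solution with concave densities on intervals of lengths 1 and $1/2$. These densities are at most 4.

Put $q=3^{-31}$. The p-box for $x$ says that its law is $(\delta_0+q\mu)/(1+q)$, where $\delta_0$ is the point mass at 0. Here $\mu$ gives weight $1/3$ to each of $[20,21]$, $[23,24]$, and $[26,29]$. Its first two conditional laws are those of $20+x_1$ and $23+x_2$, with $x_1,x_2$ in their p-boxes. The third is unrestricted.

The condition $x+y\sim\rho$ is equivalent to $y$ having the law
$$\nu=(1+q)\sum_{k\ge0}(-q)^k\mu^{*k}*\rho.$$
Let $m$ be the mean of $\mu$. For $t\in[39,45]$, only the terms $k\le2$ contribute to the cdf, and
$$\frac{37}{1+q}\,\nu(-\infty,t]=(t-9)-q(t-9-m)+q^2(\mu*\mu)(-\infty,t].$$
The last cdf is 0 on $[39,40)$, and equals $\frac19+\frac29F_3(t-43)$ on $[43,45]$. So bounds on the cdf of $y$ can express both $m=143/6$ and the third p-box. We impose these bounds. Any admissible $x,y$ then give a solution of the original instance.

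Conversely, take a solution with densities at most 4. Let the third part of $\mu$ be uniform on a unit subinterval of $[26,29]$, placed so that $m=143/6$. Then $\mu*\rho\le(2+e^{29})\rho\le3^{30}\rho$. Hence $q^k\mu^{*k}*\rho\le3^{-k}\rho$ for all $k$, so $\nu\ge0$. Its total mass is 1, and it satisfies the imposed bounds. ∎

## 5 Adding a Tolerance Makes the Problem NEXP-Complete

In applications, a slight violation of the bounds is usually acceptable. This restores decidability, but not feasibility.

**Definition 6** In the *problem with tolerance*, the input is a piecewise linear instance and a rational $\delta>0$, with all numbers in binary. The answer must be "yes" if the instance is consistent, and "no" if it has no $\delta$-solution. In the remaining case, either answer is allowed.

**Theorem 6** *The problem with tolerance is complete for NEXP (nondeterministic exponential time). In particular, no polynomial-time algorithm solves it.*

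**Proof.**

*Membership.* Put $N=\lceil2/\delta\rceil$. By the proof of Theorem 1(a), a consistent instance has an $N$-point $\delta$-solution. Guess the order, with ties, of the $2N$ atoms, their $N^2$ sums, and the breakpoints of the bounds. Given this order, being a $\delta$-solution is a system of strict and non-strict linear inequalities in the positions of the atoms. We check it by linear programming.

*Hardness.* We use the following NEXP-complete problem [12, Chapter 20]. The input consists of tiles $1,\dots,M$, lists of forbidden horizontal and vertical pairs, and an integer $m$ in binary. We ask whether an $m\times m$ square can be tiled with no forbidden pair and with tile 1 in the first corner.

Number the cells $0,\dots,m^2-1$ row by row, and put $h=1/(2m^2)$. Let $\Delta$ be the symmetric tent of height 1 on $[h/4,3h/4]$. Cell $i$ is represented by the tent $\Delta(t-\frac14-ih)$.

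Form a switching system with $r=1$ and no marked unknowns. Its unknowns $c,b$ satisfy
$$c(t)-c(t-h)=b(t)-b(t-mh)=\Delta(t-\tfrac14)-\Delta(t-\tfrac34).$$
Thus $c$ is the sum of the tents of all cells, and $b$ is the sum over the cells that begin a row. For each tile $j$, introduce $u_j\ge0$ and $f_j=c-u_j\ge0$. Besides (S3) and (S4), require:

- $\sum_ju_j=c$ and $u_1(t)\ge\Delta(t-\frac14)$;
- $u_j(t-h)+u_k(t)\le\min(4t,1)+b(t)$ for each forbidden horizontal pair $(j,k)$;
- $u_j(t-mh)+u_k(t)\le\min(4t,1)$ for each forbidden vertical pair $(j,k)$.

Apply Lemma 1 with $C=32m^2$ and $\eta=10^{-4}/m^2$. This produces an instance and a tolerance $\delta$ in polynomial time.

*"If" part.* Given a tiling, let $u_j$ be the sum of the tents of the cells with tile $j$. Take a piecewise linear partition of unity whose $j$-th member equals 1 on the supports of these tents, and which changes only in the gaps between tents. Multiply it by $\theta$ to obtain the selectors. This solution is regular with bound $C$, so the instance is consistent.

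*"Only if" part.* A $\delta$-solution gives an $\eta$-solution of the system. Errors in the two recurrences add up over at most $2m^2$ steps. So $c$ and $b$ are within $2m^2\eta$ of their exact values.

Let $W$ be the interval of length $h/20$ on which $\Delta\ge0.9$, and put $t_i=\frac14+ih+s$ for $s\in W$. On $[\frac14,\frac34]$, we have $\sum_jv_j\ge\frac14$. Hence (S4) gives
$$\int_W\sum_i\min_jf_j(t_i)\,ds\le4\eta.$$
So there is one $s\in W$ such that every cell $i$ has a tile $j(i)$ with $f_{j(i)}(t_i)\le160m^2\eta$. For these tiles,
$$u_{j(i)}(t_i)\ge0.9-163m^2\eta>0.8.$$

Suppose that two neighboring cells carry a forbidden pair. The left side of the corresponding inequality then exceeds $1.6$, while its right side, including all errors, is below $1.1$. This is impossible. Likewise, $u_1(t_0)>0.8$ and $\sum_ju_j(t_0)<1.1$ force $j(0)=1$. So the tiles $j(i)$ form a valid tiling.

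The last claim of the theorem follows because P $\ne$ NEXP, by the time hierarchy theorem. ∎

*Comment.* This reduction also applies to the grid model of [3]. If $m$ is written in unary, the tiling problem is NP-complete, and $L$ and $1/\delta$ are polynomially bounded. In the solutions we constructed, $F_1$ and $F_2$ have slopes at most 1 and jump only at multiples of $h$. Round $x_1,x_2$ up to a grid of mesh at most $\delta/2$ that contains these multiples. The result is a $\delta$-solution on a grid of polynomial size.

So the grid problem with the p-boxes widened by $\delta$ is consistent exactly when a tiling exists. Thus Theorem 6 of [3] holds even when the only constraints are bounds on the cdfs of $x_1$, $x_2$, and $x_1+x_2$.

## Informal Open Question

Theorem 4 leaves part of the law of the sum unspecified, and Theorem 5 restricts the summands. Can both features be removed at once? That is, given one piecewise polynomial cdf exactly, can we decide whether it is the cdf of a sum of two independent non-constant variables? Our constructions do not settle this.
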